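\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\e}{{\rm e}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\cB}{{\mathcal B}_\rho}
\newcommand{\cD}{{\mathcal D}_\rho}
\newcommand{\cH}{{\mathcal H}_\rho}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Unavoidable Peaks in Stable Linear Difference Equations\\ with Complex Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We look for the smallest peak in a class of stable $n$th order difference equations with real coefficients.
If the characteristic roots are real and not less than $\rho\in(0,1)$, the equation with all roots equal to~$\rho$
is known to be optimal. We extend this result to complex roots.
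First, for every order, it is proved for roots in the disc with diameter $[\rho,1]$.
Second, provided that $n\rho$ exceeds an absolute constant, equal roots are shown to be the unique minimizer in the region
$|1-\lambda|\le 1-\rho$ for the initial condition $(0,\dots,0,1)$, and in the region
$|1-\lambda|/|1+\lambda|\le(1-\rho)/(1+\rho)$ for the worst initial condition in the unit cube.
With no restriction on~$n\rho$, they are optimal in these regions up to an absolute factor.
Third, we show that the exact statements fail at high orders if any other stable conjugate pair is added to the respective region.
\end{abstract}

\section{Introduction}

Stability of a linear difference equation guarantees that its solutions eventually vanish, but before doing so they may exceed
their initial values by many orders of magnitude. These \emph{peak effects} matter whenever the equation is a local model of a
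nonlinear process, a closed control loop, or an iterative method. Upper bounds on the peak certify that a design is safe.
Lower bounds show what cannot be achieved by any placement of the characteristic roots in a given region.

Lower bounds for continuous-time systems were obtained in~\cite{PS}. For scalar difference equations the subject was opened by
Polyak, Shcherbakov, and Smirnov~\cite{PSS}. For the $n$th order equation with all roots equal to $\rho\in(0,1)$, they found the
peak~$\beta_n$ produced by the initial condition $(0,\dots,0,1)$ and the largest peak~$\alpha_n$ over the initial conditions in the
unit cube. Their comparison theorem \cite[Theorem~2.2]{PSS} deals with \emph{real} roots and the first of these initial conditions:
the peak is at least~$\beta_n$ if the roots lie in $[\rho,1)$, and at most~$\beta_n$ if they lie in $[-\rho,\rho]$.
The extension to complex roots was left as an open direction.

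The upper bounds are now well understood. Ostrovskii and Shcherbakov~\cite{OS} proved the conjecture of~\cite{PSS} that equal roots
give the largest amplitude over the disc $|\lambda|\le\rho$, and extended it to polydiscs. Their proof expresses the solution through
Schur polynomials, which have nonnegative coefficients. Related formulas for the powers of a companion matrix appeared earlier in the
work of Pt\'ak~\cite{Ptak} and Young~\cite{Young}; for bounds based on matrix inequalities, see~\cite{APS}.
The formula in~\cite{OS} also implies that the worst-case peak is at least~$\alpha_n$ for real roots in $[\rho,1)$.
At nonreal points, however, nonnegativity of the coefficients gives no lower bound, because the terms may cancel.
The mean value theorem for divided differences used in~\cite{PSS} is not available there either.
We are not aware of earlier results that give the exact minimum of the peak over such a class with complex roots.

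In this paper we show that the minimal values $\beta_n$ and~$\alpha_n$ persist on two-dimensional regions, and we find the largest
such regions for high orders. The coefficients of the equation are real throughout.
Theorem~\ref{th:disc} gives both bounds for all $n$ and~$\rho$ when the roots lie in the disc with diameter $[\rho,1]$.
Theorem~\ref{th:main}, the main result, assumes that $n\rho$ exceeds an absolute constant. It gives the bound~$\beta_n$ for stable roots with
$|1-\lambda|\le1-\rho$ and the bound~$\alpha_n$ on a hyperbolic half-plane, together with uniqueness of the minimizer and an estimate
of the excess. Theorem~\ref{th:sharp} shows that neither region can be enlarged.
For the remaining values of~$n\rho$, we obtain the bounds on these two regions only up to an absolute factor.

We write $C_p^q$ for the binomial coefficient, $[z^k]f$ for the $k$th Taylor coefficient of~$f$ at the origin,
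$\Ex$ and $\Var$ for expectation and variance, and $\lfloor\cdot\rfloor$ for the integer part.
Everywhere $n\ge2$, $0<\rho<1$, and
$$
\delta:=1-\rho,\qquad m:=n\rho .
$$

\section{Lower bounds on deviations}

\subsection{Setting of the problem}

Consider the equation
\begin{equation}\label{eq:generic}
x_k+a_1x_{k-1}+\dots+a_nx_{k-n}=0,\qquad k\ge n,\quad a_j\in{\mathbb R},
\end{equation}
with initial condition $x^{(0)}=(x_0,\dots,x_{n-1})$. Let $\Lambda=(\lambda_1,\dots,\lambda_n)$ be the roots of
$\lambda^n+a_1\lambda^{n-1}+\dots+a_n$. This list is closed under conjugation, and we always assume $|\lambda_j|<1$.
The peak and the worst-case peak are
$$
\eta(\Lambda,x^{(0)}):=\max_{k\ge0}|x_k|,\qquad \eta(\Lambda):=\max_{\|x^{(0)}\|_\infty\le1}\eta(\Lambda,x^{(0)}).
$$
In~\cite{PSS} the maximum is taken over $k\ge n$; for initial conditions in the unit cube, the two definitions agree whenever the peak exceeds one.
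Two initial conditions play a special role:
$$
x^\beta:=(0,\dots,0,1),\qquad x^\alpha:=((-1)^{n-1},\dots,-1,1).
$$
We are going to minimize $\eta(\Lambda,x^\beta)$ and $\eta(\Lambda)$ over the roots in the following subsets of the open unit disc:
\begin{align*}
\cB&:=\Bigl\{|\lambda|<1:\ \Bigl|\lambda-\frac{1+\rho}2\Bigr|\le\frac{1-\rho}2\Bigr\},\\
\cD&:=\bigl\{|\lambda|<1:\ |1-\lambda|\le1-\rho\bigr\},\\
\cH&:=\Bigl\{|\lambda|<1:\ \Bigl|\frac{1-\lambda}{1+\lambda}\Bigr|\le\frac{1-\rho}{1+\rho}\Bigr\}.
\end{align*}
We have $\cB\subset\cD\subset\cH$, and each of the three sets meets the real axis in $[\rho,1)$.
The set $\cH$ is cut off by the arc through~$\rho$ that is orthogonal to the real axis and to the unit circle.

Put
$$
h(z):=\prod_{j=1}^n\frac1{1-\lambda_jz}=\sum_{k\ge0}h_kz^k,\qquad P:=\prod_{j=1}^n(1+\lambda_j)>0 .
$$
The solution starting at $x^\beta$ is $x_{n-1+k}=h_k$. For the solution starting at $x^\alpha$, write $w_k:=x_{n+k}$, so that $w_{-1}=1$.
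The sums $x_k+x_{k+1}$ again solve~\eqref{eq:generic}, with initial condition $Px^\beta$. Hence
\begin{equation}\label{eq:w}
w_k+w_{k-1}=Ph_k,\qquad w_k=[z^k]\frac{Ph(z)}{1+z}-(-1)^k,\qquad k\ge0 .
\end{equation}

\subsection{Equal roots: The reference solutions}

Quantities related to $\Lambda^\circ:=(\rho,\dots,\rho)$ are marked with a circle. By \cite[Theorem~2.1]{PSS}, the general solution in this case is
\begin{equation}\label{eq:lagrange}
x_k=\sum_{j=0}^{n-1}x_jP_j(k)\rho^{k-j},\qquad P_j(k):=\prod_{0\le l<n,\ l\ne j}\frac{k-l}{j-l},
\end{equation}
and for $k\ge n$ the maximum of $x_k$ over the unit cube equals $\alpha_{k,n}:=\sum_j|P_j(k)|\rho^{k-j}$ and is attained at~$x^\alpha$.
The solution starting at $x^\beta$ is $\beta_{k,n}:=C_k^{n-1}\rho^{k-n+1}$. Thus $h_k^\circ=\beta_{n-1+k,n}$ and $w^\circ_k=\alpha_{n+k,n}>0$ for $k\ge0$. We set
$$
\beta_n:=\max_{k\ge0}h^\circ_k=\eta(\Lambda^\circ,x^\beta),\qquad
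\alpha_n:=\max_{k\ge-1}w^\circ_k=\eta(\Lambda^\circ).
$$

We need the location of these maxima. Let $L_0:=(n-1)\rho/\delta$ and $L:=\lfloor L_0\rfloor$. The ratio
\begin{equation}\label{eq:ratio}
h^\circ_k/h^\circ_{k-1}=\rho(k+n-1)/k
\end{equation}
is greater than, equal to, or less than one according as $k$ is less than, equal to, or greater than~$L_0$.
So $h^\circ$ is unimodal with a maximum at~$L$, which corresponds to the instant $K_\beta:=L+n-1=\lfloor(n-1)/\delta\rfloor$.
Next, \eqref{eq:w} gives $w^\circ_k-w^\circ_{k-2}=P^\circ(h^\circ_k-h^\circ_{k-1})$ for $k\ge1$.
Comparing a maximizer $k_*$ of $w^\circ$ with $k_*+2$, and with $k_*-2$ if $k_*\ge1$, we obtain
\begin{equation}\label{eq:kstar}
L_0-2\le k_*\le L,\qquad\mbox{hence}\qquad 0\le m/\delta-k_*\le2/\delta .
\end{equation}
The same inequalities hold for the maximizer $k_*=L$ of $h^\circ$.

\subsection{Complex roots: A bound for every order}

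On the smallest of the three regions, the solutions can be compared with the reference ones instant by instant.
The proof represents $h_k$ as an average of rescaled Gegenbauer polynomials.
The averaging identity is classical; it belongs to the theory of Dirichlet averages~\cite{Carlson}.

\begin{theorem}\label{th:disc}
Let all roots of equation~\eqref{eq:generic} belong to $\cB$.

(a) The solution starting at $x^\beta$ satisfies $x_k\ge\beta_{k,n}$ for $n-1\le k\le K_\beta$, and $\eta(\Lambda,x^\beta)\ge\beta_n$.

(b) The solution starting at $x^\alpha$ satisfies $x_k\ge\alpha_{k,n}$ for $n\le k\le K_\beta+1$, and $\eta(\Lambda)\ge\eta(\Lambda,x^\alpha)\ge\alpha_n$.
\end{theorem}

\begin{proof}
For $q_1,\dots,q_n>0$, evaluating $\int_{{\mathbb R}^n}\exp(-\sum q_jt_j^2)\,dt$ in Cartesian and in polar coordinates gives
$$
\prod_jq_j^{-1/2}=\Ex\Bigl(\sum_j\theta_j^2q_j\Bigr)^{-n/2},
$$
where $\theta$ is uniformly distributed on the unit sphere. Take $q_j=|1-\lambda_jz|^2$ with $z$ real and small. The left-hand side is then $h(z)$, and so
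$$
h_k=\Ex\,g_k,\qquad \sum_{k\ge0}g_kz^k:=(1-2Xz+Yz^2)^{-n/2},\qquad (X,Y):=\sum_j\theta_j^2\,(\Re\lambda_j,|\lambda_j|^2).
$$
Every $\lambda\in\cB$ satisfies $\Re\lambda\ge\rho$ and $|\lambda|^2-\rho^2\le(1+\rho)(\Re\lambda-\rho)$. These inequalities survive averaging:
\begin{equation}\label{eq:XY}
X\ge\rho,\qquad 0\le Y\le\rho^2+(1+\rho)(X-\rho).
\end{equation}
Differentiation of the generating function yields
$$
kg_k=(2k+n-2)Xg_{k-1}-(k+n-2)Yg_{k-2},\qquad g_0=1,\quad g_{-1}=0 .
$$

We claim that $kg_k\ge\rho(k+n-1)g_{k-1}>0$ for $1\le k\le L$. Suppose that $g_{k-1}>0$ and
$(k+n-2)g_{k-2}\le(k-1)g_{k-1}/\rho$. This is trivial for $k=1$ and is the induction hypothesis otherwise. By~\eqref{eq:XY},
$$
\frac{kg_k}{g_{k-1}}\ge(2k+n-2)X-\frac{k-1}\rho\,Y\ge\rho(k+n-1)+(X-\rho)\Bigl(k+n-1-\frac{k-1}\rho\Bigr).
$$
The last bracket is positive, since $\rho(k+n-1)\ge k$ for $k\le L$. The claim follows.

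In view of~\eqref{eq:ratio}, the ratio $g_k/h^\circ_k$ does not decrease on $0\le k\le L$. Neither does its expectation $R_k:=h_k/h_k^\circ$,
and $R_0=1$. This proves~(a).

For (b), note that $P=\prod|1+\lambda_j|\ge P^\circ$. Therefore the numbers
$$
d_k:=Ph_k-P^\circ h_k^\circ=h_k^\circ(PR_k-P^\circ),\qquad 0\le k\le L,
$$
are nonnegative and nondecreasing. By~\eqref{eq:w},
$$
w_k-w_k^\circ=d_k-d_{k-1}+\dots+(-1)^kd_0\ge0,\qquad0\le k\le L .
$$
It remains to recall that $w_{-1}=w^\circ_{-1}$ and that $w^\circ$ attains its maximum at some $k_*\le L$.
\end{proof}

Let us make three comments.

First, the theorem contains the lower bound on the peak in \cite[Theorem~2.2(a)]{PSS}. For real roots the pointwise inequality in~(a) holds at all instants.
For complex roots some restriction on~$k$ is necessary, since the solution may change sign.

Second, the bound is explicit. For $n=4$ and $\rho=3/4$ we have $K_\beta=12$. So every stable real fourth-order equation with roots in
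$|\lambda-7/8|\le1/8$ has $x_{12}>16.5$ when started at~$x^\beta$, and $x_{12}>78$ when started at~$x^\alpha$.

Third, bounded noise is covered as well. A constant right-hand side $\varepsilon>0$ in~\eqref{eq:generic} adds $\varepsilon(h_0+\dots+h_{t-n})$ to~$x_t$.
For equal roots, this input together with $x^\alpha$ maximizes $x_t$ over the unit cube and all inputs bounded by~$\varepsilon$ \cite[Theorem~2.3]{PSS}.
Hence, for $n\le t\le K_\beta+1$, equal roots give the least value of this maximum on~$\cB$.

\subsection{Complex roots: The largest regions}

We now treat two problems in parallel: (a) the initial condition $x^\beta$ with roots in~$\cD$, and
(b) the initial condition $x^\alpha$ with roots in~$\cH$. Define
$$
\mbox{(a)}\quad\mu_j:=\frac{1-\lambda_j}{1-\rho},\qquad\qquad
\mbox{(b)}\quad\mu_j:=\frac{1+\rho}{1-\rho}\cdot\frac{1-\lambda_j}{1+\lambda_j}.
$$
In either case $|\mu_j|\le1$, and stability gives $\Re\mu_j>0$. Write $\mu_j=\e^{-t_j+i\varphi_j}$ with $t_j\ge0$, $|\varphi_j|<\pi/2$, and set
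\begin{equation}\label{eq:AE}
A:=\sum_jt_j,\qquad E:=\sum_j(1-\cos\varphi_j).
\end{equation}
The number $A$ measures how deep the roots lie inside the region, and $E$ measures how far they are turned from the real axis.
We have $A=E=0$ only for $\Lambda=\Lambda^\circ$.

\begin{theorem}\label{th:main}
There exist absolute constants $m_0,c_0>0$ such that the following holds for equation~\eqref{eq:generic} whenever $n\rho\ge m_0$.

(a) If all roots belong to $\cD$, then
$$
\eta(\Lambda,x^\beta)\ge\beta_n\Bigl(1+c_0\min\Bigl\{1,\,A+\frac E{n\rho}\Bigr\}\Bigr).
$$

(b) If all roots belong to $\cH$, then
$$
\eta(\Lambda)\ge\eta(\Lambda,x^\alpha)\ge\alpha_n\Bigl(1+c_0\min\Bigl\{1,\,A+\frac E{n\rho}\Bigr\}\Bigr).
$$
In particular, the minimum of $\eta(\Lambda,x^\beta)$ over $\cD$ is $\beta_n$, the minimum of $\eta(\Lambda)$ over $\cH$ is $\alpha_n$,
and each is attained only at $\Lambda^\circ$.
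\end{theorem}

The proof starts from the Fourier method for local limit theorems, e.g., see \cite[Chapters VIII, IX]{FS}.
An asymptotic formula for the peak would not suffice, since the excess over $\beta_n$ or $\alpha_n$ can be arbitrarily small.
Near $\Lambda^\circ$ we therefore estimate the difference of the two solutions, after a suitable shift in time, with errors proportional to $A+E$.
Far from $\Lambda^\circ$ we average the solution with a Fej\'er kernel, which suppresses the oscillations caused by weakly damped roots.

\begin{proof}
Let $\eta$ stand for $\eta(\Lambda,x^\beta)$ in case (a) and for $\eta(\Lambda,x^\alpha)$ in case~(b), and let $\eta^\circ$ be $\beta_n$ or $\alpha_n$, respectively.
The positive constants $c,C$ and those implied by $O(\cdot)$ are absolute. The symbol $o(1)$ refers to $m\to\infty$ and is uniform in $n$, $\rho$, and~$\Lambda$.
We assume $m$ large throughout.

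\medskip\noindent
\emph{Step 1. A common form of the two problems.} Introduce the following notation:
$$
\begin{array}{c|ccccc}
 &\sigma&s(z)&g(z)&N&\kappa\\ \hline
\rule{0pt}{20pt}\mbox{(a)}&\delta&\dfrac{1-z}{\sigma z}&1&\delta^{-n}&\delta\\
\rule{0pt}{24pt}\mbox{(b)}&\dfrac{2\delta}{1+\rho}&\dfrac{2(1-z)}{\sigma(1+z)}&\dfrac2{1+z}&\dfrac12\Bigl(\dfrac{1+\rho}\delta\Bigr)^n&0
\end{array}
$$
In both cases $\delta\le\sigma\le2\delta$. Direct calculation gives
\begin{equation}\label{eq:smu}
\mbox{(a)}\quad s+\mu_j=\frac{1-\lambda_jz}{\sigma z},\qquad\qquad
\mbox{(b)}\quad s+\mu_j=\frac{4(1-\lambda_jz)}{\sigma(1+\lambda_j)(1+z)} .
\end{equation}
Put
$$
F(z):=\Bigl(\frac\delta{1-\rho z}\Bigr)^n,\qquad K(z):=\prod_j\frac{s+1}{s+\mu_j},\qquad f_k:=[z^k]\,gFK,\qquad f_k^\circ:=[z^k]\,gF .
$$
By~\eqref{eq:smu}, $K$ is analytic on the closed unit disc. Moreover, $h=NFK$ in case~(a) and $Ph=2NFK$ in case~(b).
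Together with~\eqref{eq:w}, this gives
\begin{equation}\label{eq:rep}
\mbox{(a)}\quad h_k=Nf_k,\qquad\qquad\mbox{(b)}\quad w_k=Nf_k-(-1)^k\qquad(k\ge0),
\end{equation}
and, in both cases,
\begin{equation}\label{eq:crude}
\eta\ge N\max_k\bigl|[z^k]\,FK\bigr| .
\end{equation}

Let $z=\e^{i\sigma\xi}$ and $V:=m\sigma^2/\delta^2\in[m,4m]$. Expanding $\log F=-n\log(1+\rho(1-z)/\delta)$ we get
\begin{equation}\label{eq:logF}
\log F=i\frac{m\sigma}\delta\,\xi-\frac V2\xi^2+O(m|\xi|^3),\qquad|\xi|\le c .
\end{equation}
To expand $K$, introduce the real numbers $S_r:=\sum_j(1-\mu_j^{-r})=\sum_j(1-\e^{rt_j}\cos r\varphi_j)$. We have
\begin{equation}\label{eq:Sr}
\Bigl|S_r-\sum_j(1-\cos r\varphi_j)\Bigr|\le\sum_j(\e^{rt_j}-1)\le\e^{rA}-1 .
\end{equation}
Set $D:=E+\e^{3A}-1$. Since $1-\cos r\varphi\le r^2(1-\cos\varphi)$, we obtain $|S_1|\le D$, $|S_2|\le4D$, and
$|S_r|\le r^2\e^{(r-3)A}D$ for $r\ge3$. In the last bound we used $y^r-1\le\frac r3y^{r-3}(y^3-1)$ for $y\ge1$. Now
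$$
\log K=A+\sum_{r\ge1}\frac{(-1)^{r-1}}rS_rs^r\quad\bigl(|s|\le\tfrac12\e^{-A}\bigr),\qquad s=-i\xi-\frac\kappa2\xi^2+O(|\xi|^3).
$$
Consequently, with $B:=S_2-\kappa S_1$,
\begin{equation}\label{eq:logK}
\log K=A-iS_1\xi+\frac B2\xi^2+O(D|\xi|^3),\qquad|\xi|\le c\,\e^{-A}.
\end{equation}
Because $\cos\varphi_j>0$, we have $S_1\le E$ and $1-\cos2\varphi_j=2(1-\cos\varphi_j)(1+\cos\varphi_j)\ge2(1-\cos\varphi_j)$. As $0\le\kappa\le1$, it follows that
\begin{equation}\label{eq:B}
B\ge E-(\e^{2A}-1).
\end{equation}

\medskip\noindent
\emph{Step 2. The contour and the reference peak.} Write $z=\e^{\sigma\zeta}$ with $\zeta=u+i\xi$. For $-1\le u\le0$ and $|\xi|\le\pi/\sigma$,
$$
|1-\rho z|^2=(1-\rho|z|)^2+4\rho|z|\sin^2(\sigma\xi/2)\ge\delta^2(1+c_1\rho\xi^2),\qquad c_1:=4/(\pi\e)^2 .
$$
Bernoulli's inequality $(1+\rho y)^{1/\rho}\ge1+y$ then gives
\begin{equation}\label{eq:Fglobal}
|F|\le(1+c_1\xi^2)^{-m/2}.
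\end{equation}
Fix an absolute constant $\xi_0\in(0,1/10]$ so small that $|s|\le1/4$ for $|\zeta|\le2\xi_0$, and that for $|\xi|\le\xi_0$ the
expansion~\eqref{eq:logF} holds with remainder at most $m\xi^2/6$ and \eqref{eq:logK} holds whenever $A\le1/2$.
Put $u_0:=\frac1{16}\log(1+c_1\xi_0^2)<\xi_0$. Let $\Gamma$ be the polygonal path in the $\zeta$-plane with successive vertices
$$
-u_0-i\pi/\sigma,\quad-u_0-i\xi_0,\quad-i\xi_0,\quad i\xi_0,\quad-u_0+i\xi_0,\quad-u_0+i\pi/\sigma .
$$
Its image in the $z$-plane lies in the closed unit disc, avoids $-1$, and goes once around the origin. Therefore
\begin{equation}\label{eq:cauchy}
f_k=\frac\sigma{2\pi i}\int_\Gamma gFKz^{-k}\,d\zeta .
\end{equation}
Denote by $\Gamma_0$ the segment $[-i\xi_0,i\xi_0]$ and by $\Gamma_1$ the rest of $\Gamma$.

Let $k_*$ be the maximizer of $h^\circ$ or $w^\circ$ from~\eqref{eq:kstar}, and put $G:=gFz^{-k_*}$.
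We have $\sigma|k_*-m/\delta|\le4$, so on $\Gamma_0$ formula~\eqref{eq:logF} gives $\log G=-V\xi^2/2+O(|\xi|+m|\xi|^3)$. Thus
\begin{equation}\label{eq:G0}
|G|\le C\e^{-m\xi^2/3},\qquad\bigl|G-\e^{-V\xi^2/2}\bigr|\le C(|\xi|+m|\xi|^3)\,\e^{-m\xi^2/3}\qquad\mbox{on }\Gamma_0 .
\end{equation}
On $\Gamma_1$ we have $|z^{-k_*}|\le\e^{2u_0m}=(1+c_1\xi_0^2)^{m/8}$ and $|g|\le C(1+|\xi|)$.
To check the second bound in case~(b), observe that $|1+z|\ge1$ if $\sigma|\xi|\le\pi/2$, and that otherwise
$|1+z|\ge1-\e^{-\sigma u_0}\ge c\sigma\ge c/|\xi|$. Since $|\xi|\ge\xi_0$ on $\Gamma_1$, \eqref{eq:Fglobal} yields an absolute $c_2>0$ such that
\begin{equation}\label{eq:G1}
|G|\le C\e^{-c_2m}(1+|\xi|)^{-3}\qquad\mbox{on }\Gamma_1 .
\end{equation}
From \eqref{eq:cauchy} with $K=1$, \eqref{eq:G0}, and \eqref{eq:G1} we obtain
\begin{equation}\label{eq:M}
f^\circ_{k_*}=M(1+o(1)),\qquad M:=\frac\sigma{\sqrt{2\pi V}}=\frac\delta{\sqrt{2\pi m}} .
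\end{equation}
In case (b), the inequality $1+\rho\ge2^\rho$ gives $N\ge2^{m-1}\delta^{-2}$, whence
\begin{equation}\label{eq:big}
NM\ge c\,2^mm^{-1/2}/\sigma .
\end{equation}
So the term $(-1)^k$ in~\eqref{eq:rep} is negligible here, and in both cases
\begin{equation}\label{eq:ref}
\eta^\circ=NM(1+o(1)).
\end{equation}

\medskip\noindent
\emph{Step 3. Roots close to $\Lambda^\circ$.} Suppose that
\begin{equation}\label{eq:near}
A\le\gamma,\qquad E\le\gamma m,
\end{equation}
where $\gamma\in(0,1/2]$ is a small absolute constant chosen below. No constant in this step depends on~$\gamma$. Note that $D\le E+CA\le C\gamma m$.

The linear term in~\eqref{eq:logK} represents a shift in time by $\Delta:=-S_1/\sigma$, which need not be an integer.
Let $J$ be the random variable with values in $\{\lfloor\Delta\rfloor,\lfloor\Delta\rfloor+1\}$ and mean~$\Delta$. Then
\begin{equation}\label{eq:J}
\Ex|J|=|\Delta|\le D/\sigma,\qquad\sigma|J|\le D+2,\qquad\Var J\le\min\{|\Delta|,1/4\}.
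\end{equation}
Since $\sigma k_*\ge m-2$, we have $k_*+J\ge0$ for small~$\gamma$. With $T(z):=\Ex z^{-J}$ and $U:=\e^{-A}KT$, formula~\eqref{eq:cauchy} gives
\begin{equation}\label{eq:diff}
\e^{-A}\,\Ex f_{k_*+J}-f^\circ_{k_*}=\frac\sigma{2\pi i}\int_\Gamma G\,(U-1)\,d\zeta .
\end{equation}

Consider $\Gamma_0$ first. As $J$ is a shifted Bernoulli variable,
$$
\log T(\e^{i\omega})=-i\Delta\omega-\tfrac12\omega^2\Var J+O(|\omega|^3\Var J),\qquad|\omega|\le1 .
$$
Take $\omega=\sigma\xi$ and add~\eqref{eq:logK}. The linear terms cancel, and we get $\log U=b\xi^2/2+O(D|\xi|^3)$ with
$b:=B-\sigma^2\Var J=O(D)$. Hence
\begin{equation}\label{eq:U0}
|U-1-b\xi^2/2|\le C(D|\xi|^3+D^2\xi^4)\,\e^{CD\xi^2}\qquad\mbox{on }\Gamma_0 .
\end{equation}

The key point is that the gain $B$ outweighs the loss $\sigma^2\Var J$ caused by rounding the shift:
\begin{equation}\label{eq:b}
b\ge E/2-CA .
\end{equation}
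Indeed, by \eqref{eq:Sr} and \eqref{eq:J},
$$
b\ge\sum_j2(1-\cos\varphi_j)(1+\cos\varphi_j)-\kappa E-\min\{\sigma E,\sigma^2/4\}-CA .
$$
If $E\le1$, then $\cos\varphi_j\ge1/2$ for all $j$, because the nonzero angles come in pairs $\pm\varphi_j$. The sum is then at least $3E$, while $\kappa+\sigma\le2$.
If $E>1$, the sum is at least $2E$, and the next two terms subtract at most $E+1/4$ in case~(a) and at most~$1$ in case~(b). This proves~\eqref{eq:b}.

Now consider $\Gamma_1$. On its vertical parts, \eqref{eq:smu} gives $|s+\mu_j|\ge(1-|z|)/\sigma\ge c$.
On its horizontal parts, $|s|\le1/4$ and $|\mu_j|\ge\e^{-1/2}$. As $|\mu_j|\le1$, we conclude that $|s+\mu_j|\ge c(1+|s|)$ on all of~$\Gamma_1$.
Hence the factor of $K$ corresponding to a conjugate pair is
$$
1+\frac{2(1-\Re\mu_j)s+1-|\mu_j|^2}{(s+\mu_j)(s+\bar\mu_j)}=1+O(1-\cos\varphi_j+t_j),
$$
and the factor corresponding to a real root is $1+(1-\mu_j)/(s+\mu_j)=1+O(t_j)$. So $|\e^{-A}K-1|\le CD\e^{CD}$. Also, by~\eqref{eq:J},
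$|T-1|\le\sigma|\zeta|\,\Ex|J|\,\e^{u_0(D+2)}\le CD(1+|\xi|)\e^{D}$. Therefore
\begin{equation}\label{eq:U1}
|U-1|\le CD(1+|\xi|)\,\e^{CD}\qquad\mbox{on }\Gamma_1 .
\end{equation}

Take $\gamma$ so small that $CD\le m/12$ in the exponent of~\eqref{eq:U0} and $CD\le c_2m/2$ in the exponent of~\eqref{eq:U1}.
Substitute \eqref{eq:G0}, \eqref{eq:G1}, \eqref{eq:U0}, and \eqref{eq:U1} into~\eqref{eq:diff}. The main term is
$\frac\sigma{2\pi}\int_{\mathbb R}\frac b2\xi^2\e^{-V\xi^2/2}d\xi=Mb/(2V)$, and we obtain
$$
\e^{-A}\,\Ex f_{k_*+J}-f^\circ_{k_*}=M\Bigl(\frac b{2V}+O\bigl(Dm^{-3/2}+D^2m^{-2}+D\sqrt m\,\e^{-c_2m/2}\bigr)\Bigr).
$$
The error inside the brackets is at most $(C\gamma+o(1))D/m$. We now fix $\gamma$ so that it is at most $D/(32m)$ for large~$m$.
By \eqref{eq:b} and $m\le V\le4m$, the right-hand side is then at least $M(E/(32m)-CA/m)$.
Multiplying by $\e^A\in[1+A,2]$ and using~\eqref{eq:M}, we get, for large $m$,
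$$
\Ex f_{k_*+J}\ge f^\circ_{k_*}+M\Bigl(\frac A2+\frac E{32m}\Bigr).
$$
In case (a), \eqref{eq:rep} now gives $\eta\ge\Ex h_{k_*+J}\ge\eta^\circ+NM(A+E/m)/32$.
In case~(b) we use $\eta\ge\Ex w_{k_*+J}$, and the same bound must be reduced by
$|\Ex(-1)^J-1|\le2\,\Ex|J|\le C(A+E)/\sigma$. By~\eqref{eq:big}, this correction is $o(1)NM(A+E/m)$.
In view of~\eqref{eq:ref}, in both cases
$$
\eta\ge\eta^\circ\bigl(1+c\,(A+E/m)\bigr).
$$

\medskip\noindent
\emph{Step 4. Roots far from $\Lambda^\circ$.} Suppose that~\eqref{eq:near} fails, and put
$$
\Omega:=\min\{(m+E)^{-2/5},\ m^{-1/20}\e^{-A}\},\qquad\tau:=m/\delta-S_1/\sigma .
$$
Then $\e^A\Omega=o(1)$ and $(m+D)\Omega^3\le m^{-1/5}+m^{-3/20}=o(1)$. So \eqref{eq:logF}, \eqref{eq:logK}, and \eqref{eq:B} give
$$
\Re\bigl(F(\e^{i\sigma\xi})K(\e^{i\sigma\xi})\,\e^{-i\sigma\xi\tau}\bigr)\ge(1-o(1))\,\e^{A-(V-E)\xi^2/2},\qquad|\xi|\le\Omega .
$$
The Fej\'er kernel $\psi(y):=\frac\sigma{2\pi}\int_{-\Omega}^\Omega(1-|\xi|/\Omega)\e^{i\sigma\xi y}d\xi$ is nonnegative.
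Since $\sigma\Omega<2\pi$, Poisson summation gives $\sum_{k\in\mathbb Z}\psi(k-\tau)=1$.
The maximum in~\eqref{eq:crude} is therefore at least $\sum_k\psi(k-\tau)\,[z^k]FK$. With~\eqref{eq:ref}, this yields
\begin{equation}\label{eq:fejer}
\frac\eta{\eta^\circ}\ge(1-o(1))\,\e^A\sqrt{\frac V{2\pi}}\;I,\qquad I:=\int_{-\Omega}^\Omega\Bigl(1-\frac{|\xi|}\Omega\Bigr)\e^{-(V-E)\xi^2/2}\,d\xi .
\end{equation}
There are three possibilities.
\begin{itemize}
\item $\Omega=m^{-1/20}\e^{-A}$. Then $\e^A\ge m^{7/20}$ and $I\ge c\min\{\Omega,m^{-1/2}\}$, so $\eta/\eta^\circ\ge c\,m^{7/20}$.

\item $\Omega=(m+E)^{-2/5}$ and $E\ge8m$. Then $V-E\le-E/2$. Integration over $\Omega/2\le|\xi|\le3\Omega/4$ gives
$I\ge cE^{-2/5}\exp(cE^{1/5})$, and the right-hand side of~\eqref{eq:fejer} again tends to infinity with~$m$.

\item $\Omega=(m+E)^{-2/5}$ and $E<8m$. Put $V':=V-\min\{E,\gamma m\}\ge m/2$. Since $\Omega\sqrt{V'}\to\infty$, we have
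$I\ge(1-o(1))\sqrt{2\pi/V'}$. As $A>\gamma$ or $E>\gamma m$,
$$
\eta/\eta^\circ\ge(1-o(1))\,\e^A\sqrt{V/V'}\ge(1-o(1))\min\{\e^\gamma,(1-\gamma/4)^{-1/2}\}.
$$
\end{itemize}
The constant $\gamma$ has already been fixed, so $\eta\ge(1+c)\eta^\circ$ in all three cases once $m$ exceeds an absolute constant.
Together with Step~3, this proves the theorem.
\end{proof}

Part (b) complements the upper bound of~\cite{OS}. The disc $|\lambda|\le\rho$ and the region $\cH$ touch at the point~$\rho$.
For $n\rho\ge m_0$, the same number $\alpha_n$ is the largest worst-case peak on the first set and the smallest on the second.
Its size is given by~\eqref{eq:ref}: as $n\rho\to\infty$,
\begin{equation}\label{eq:asym}
\beta_n\sim\frac{(1-\rho)^{1-n}}{\sqrt{2\pi n\rho}},\qquad\alpha_n\sim\frac{(1+\rho)^n}2\,\beta_n .
\end{equation}
The threshold $m_0$ does not deteriorate as $\rho\to1$. Below the threshold, at most an absolute factor is lost.

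\begin{corollary}\label{cor:all}
There is an absolute constant $c>0$ such that, for all $n\ge2$ and $0<\rho<1$, we have $\eta(\Lambda,x^\beta)\ge c\beta_n$ if the roots belong to $\cD$,
and $\eta(\Lambda,x^\alpha)\ge c\alpha_n$ if they belong to $\cH$.
\end{corollary}

\begin{proof}
Inequality~\eqref{eq:crude} holds for every $m$. At $z=1-\delta/(1+m)$ we have $s>0$, so $|s+\mu_j|\le s+1$ and $|K(z)|\ge1$.
Also $F(z)=(1+\rho/(1+m))^{-n}\ge1/\e$. Hence
$$
\eta\ge N(1-z)|F(z)K(z)|\ge\frac{N\delta}{\e(1+m)} .
$$
The function $F$ is the product of $\delta/(1-\rho z)$ and a probability generating function, so its coefficients do not exceed~$\delta$.
This gives $\beta_n\le N\delta$ in case~(a) and, by~\eqref{eq:w}, $\alpha_n\le P^\circ\beta_n\le2N\delta$ in case~(b).
Take $c=1/(2\e(1+m_0))$, and use Theorem~\ref{th:main} for $m\ge m_0$.
\end{proof}

\section{Two test equations}

The following two equations show that the restrictions on the roots are essential.

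\subsection{One pair outside the region}

Fix $\rho$ and a point $\lambda$ with $|\lambda|<1$. Consider the equation with roots $\Lambda_n=(\lambda,\bar\lambda,\rho,\dots,\rho)$, and let $n\to\infty$.
With $Q:=1+2|\Re\lambda|+|\lambda|^2$, we claim that
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}\frac{\eta(\Lambda_n,x^\beta)}{\beta_n}\le\frac{\delta^2}{|1-\lambda|^2},\qquad
\limsup_{n\to\infty}\frac{\eta(\Lambda_n)}{\alpha_n}\le\frac{\delta^2}{(1+\rho)^2}\,\frac Q{|1-\lambda|^2}.
\end{equation}
In this subsection the implied constants may depend on $\rho$ and $\lambda$, but not on the initial condition.

The sequence $v_k:=x_{k+2}-2(\Re\lambda)x_{k+1}+|\lambda|^2x_k$, $k\ge0$, solves the equation of order $\nu:=n-2$ with all roots equal to~$\rho$.
If $x^{(0)}=x^\beta$, it starts at $(0,\dots,0,1)$, and we put $W:=\beta_\nu$.
If $x^{(0)}$ is an arbitrary point of the unit cube, its initial values are bounded by~$Q$, and we put $W:=Q\alpha_\nu$.
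In either case $|v_k|\le W$. Set $v_k=0$ for $k<0$, and let us show that
\begin{equation}\label{eq:slow}
\max_k|v_k-v_{k-1}|=o(W).
\end{equation}

In formula~\eqref{eq:lagrange} for $v$, passing from $k-1$ to $k$ multiplies the $j$th term by
$$
\frac{\rho k}{k-\nu}\cdot\frac{k-1-j}{k-j}.
$$
This factor tends to one uniformly in $0\le j<\nu$ and $|k-\nu/\delta|\le2\nu^{2/3}$. The absolute values of the terms sum to at most~$W$, so \eqref{eq:slow} holds for these~$k$.
To handle the other $k$, take $h^\circ$ and $L$ for the order~$\nu$. The sequence $h^\circ$ is unimodal with sum $\delta^{-\nu}$, so $h^\circ_l\le\delta^{-\nu}/(1+|l-L|)$.
For $k\ge\nu$ we have $v_k=h^\circ_{k-\nu+1}$ in the first case and, by~\eqref{eq:w}, $|v_k|\le Q(1+\rho)^\nu h^\circ_{k-\nu}$ in the second.
For $k<\nu$ we have $|v_k|\le Q$. By~\eqref{eq:asym}, $|v_k|=o(W)$ uniformly for $|k-\nu/\delta|\ge\nu^{2/3}$, and \eqref{eq:slow} follows.

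Now let $\sum_lu_lz^l:=1/((1-\lambda z)(1-\bar\lambda z))$. Then $\sum u_l=|1-\lambda|^{-2}$ and $\sum l|u_l|<\infty$. By~\eqref{eq:slow}, uniformly in $k$,
$$
x_{k+2}=\sum_{l\ge0}u_lv_{k-l}+O(1)=\frac{v_k}{|1-\lambda|^2}+o(W).
$$
By~\eqref{eq:asym}, $\beta_\nu/\beta_n\to\delta^2$ and $\alpha_\nu/\alpha_n\to\delta^2/(1+\rho)^2$. This proves~\eqref{eq:limsup}.

The first bound in~\eqref{eq:limsup} is less than one if $\lambda\notin\cD$. The second is less than one if $\lambda\notin\cH$, because
$Q=|1+\lambda|^2$ for $\Re\lambda\ge0$ and $Q=|1-\lambda|^2$ for $\Re\lambda<0$.
Combining this with Theorem~\ref{th:main}, we obtain a complete description of the admissible regions for high orders.

\begin{theorem}\label{th:sharp}
Let $\mathcal S$ be a subset of the open unit disc that is symmetric about the real axis and contains $\rho\in(0,1)$.
Consider the equations~\eqref{eq:generic} with all roots in $\mathcal S$.

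(a) The roots $\Lambda^\circ$ minimize $\eta(\Lambda,x^\beta)$ for all sufficiently large $n$ if and only if $\mathcal S\subseteq\cD$.

(b) The roots $\Lambda^\circ$ minimize $\eta(\Lambda)$ for all sufficiently large $n$ if and only if $\mathcal S\subseteq\cH$.
\end{theorem}

\subsection{A second-order equation}

The most obvious complex analogue of the condition $\lambda_j\ge\rho$ is $\Re\lambda_j\ge\rho$.
It does not suffice even for Corollary~\ref{cor:all}. The equation
$$
x_k-2\rho x_{k-1}+(1-\rho\delta)x_{k-2}=0
$$
is stable and has the roots $\lambda=\rho+i\sqrt\delta$ and $\bar\lambda$. Here $h_k=\Im(\lambda^{k+1})/\Im\lambda$, so $|h_k|\le\delta^{-1/2}$.
Since $x_k=x_1h_{k-1}-|\lambda|^2x_0h_{k-2}$ for $k\ge2$, we get $\eta(\Lambda)\le2\delta^{-1/2}$.
On the other hand, $\alpha_2\ge\beta_2=\max_kk\rho^{k-1}\sim1/(\e\delta)$ as $\rho\to1$. So the ratio $\eta(\Lambda)/\beta_2$ tends to zero.

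\section{Conclusions and open questions}

We have extended the lower bound of~\cite{PSS} from real to complex roots of stable real equations, both for the initial condition $(0,\dots,0,1)$ and
for the worst one. Equal roots are optimal on $\cB$ for every order. For $n\rho\ge m_0$ they are the unique optimum on $\cD$ and on~$\cH$, respectively,
and no larger regions keep them optimal at all high orders.

Several questions remain.

First, we have not computed $m_0$, and the proof would give a large value. We do not know whether the inequalities $\eta(\Lambda,x^\beta)\ge\beta_n$ on $\cD$
and $\eta(\Lambda)\ge\alpha_n$ on $\cH$ hold for all $n$ and~$\rho$, that is, whether one can take $c=1$ in Corollary~\ref{cor:all}.

Second, the proofs use the conjugate symmetry of the roots, so equations with complex coefficients are not covered.

Third, for a region that contains $\rho$ but extends beyond $\cH$, Theorem~\ref{th:sharp} shows that the peak can be made smaller than~$\alpha_n$
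at high orders. Finding the best root placement in a general region of this kind would be useful for the design of minimum-peak feedback.

\end{document}
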